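# A SHARP LIMIT ON CLOSED-FORM ORDINARY DUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that the ordinary dual objective function of a convex program in $r$ variables can be expressed, near some positive multiplier vector, by arithmetic operations, radicals, exponentials, logarithms and quadratures. It is shown that at most

$$N(r)=\max\{5r,\ (r+1)(r+4)/2\}$$

of the objective and constraint functions are then linearly independent, modulo constants, on the corresponding Lagrangian minimizers. If the dual objective function is rational, the bound is $r(r+3)/2$. Both bounds are attained for every $r$. The program need not be smooth, algebraic or generic.

**Keywords:** Ordinary duality, geometric duality, suboptimization, closed form, monodromy, Hessian rank.

## CONTENTS

1. Introduction
2. The primal problem
3. The ordinary dual problem
4. The reformulation by critical points
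5. The resulting polynomial system
6. The fundamental inequality
7. The main consequences
8. Some implications

References

## 1. Introduction.

The ordinary dual problem is due to Falk [5], who extended the dual problem of Wolfe [20]. Geometric duality was developed by Duffin, Peterson and Zener [4] and generalized by Peterson [14]. In [15], Peterson showed that, under mild hypotheses, the ordinary dual results from the geometric dual by a suboptimization. He also asserted, without proof, that the ordinary dual almost never retains the elementary formulas of the geometric dual.

Such formulas do sometimes survive, as in quadratic programming. This raises the question studied here: *how many independent constraints can a convex program in $r$ variables have if its ordinary dual has a closed form?* For the geometric dual there is no limit. For the ordinary dual the exact limit, counting the objective function, is

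$$N(r)\triangleq\max\{5r,\ (r+1)(r+4)/2\}=5,\ 10,\ 15,\ 20,\ 27,\ 35,\ \dots$$

Here "closed form" admits radicals and quadratures, but not roots of arbitrary algebraic equations. Independence is measured modulo constants, on the Lagrangian minimizers belonging to a small open set of positive multipliers.

Galois theory has been used to exclude radical solutions of particular optimization problems, by Bajaj [2] and recently by Kalra and Kocharovsky [10]. The algebraic degree of optimal value functions is studied in [16], [13] and [7]. Those works treat algebraic data, whereas the bound proved here holds for all convex programs. Its nearest analogue known to us is Zak's bound $r(r+3)/2$ on the span of a smooth secant-defective variety of dimension $r$ [21].

The result also bears on Hesse's claim that a form with vanishing Hessian determinant depends on fewer variables. Gordan and Noether [8] refuted that claim; see [3] for polynomials of small Hessian rank. Slot, Steurer and Wiedmer [17] established it, up to a linear term, for polynomials that are convex on the whole space. A dual objective function is generally concave only on part of the space, and the claim fails for it. Proposition II supplies a sharp substitute for closed-form functions that are only locally concave.

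The proof uses several known ideas. The first is that closed form forces solvable monodromy, a principle of Khovanskii [11]; the version needed here is proved in section 4. The second is the passage to projective fundamental forms [9], whose polynomial models are those of Fu and Hwang [6]. The third is the uniform position lemma for plane curves [1]. The block decomposition in section 5 resembles Vinberg's decomposition of homogeneous cones [19]. Standard convexity theory can be found in [18].

## 2. The primal problem.

Let $C$ be a nonempty convex subset of $E_r$ (real Euclidean $r$-space, $r\ge1$), and let $g=(g_0,\dots,g_m)$ be a vector of finite convex functions on $C$.

**PROBLEM A.** *Minimize $g_0(x)$ subject to $x\in C$ and $g_i(x)\le0$, $i=1,\dots,m$.*

The convex case of the primal problem in [15] has this form. One takes for $C$ the set over which its ordinary Lagrangian is minimized, and for $r$ the dimension of that set.

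## 3. The ordinary dual problem.

It is convenient to give the objective function its own multiplier. For $\lambda=(\lambda_0,\dots,\lambda_m)\ge0$, let

$$h(\lambda)\triangleq\inf_{x\in C}\langle\lambda,g(x)\rangle .$$

**PROBLEM B$_o$.** *Maximize $H_o(\lambda_1,\dots,\lambda_m)\triangleq h(1,\lambda_1,\dots,\lambda_m)$ over the nonnegative vectors at which it is finite.*

**DEFINITION.** A function of $\lambda$ has *closed form* at a point if it is analytic there and its germ belongs to the last member of a tower

$$\mathbb C(\lambda)=K_0\subseteq K_1\subseteq\dots\subseteq K_\ell,\qquad K_i=K_{i-1}(\theta_i),$$

of fields of meromorphic germs, where for each $i$ either

(a) every $\partial\theta_i/\partial\lambda_j$ belongs to $K_{i-1}$, or

(b) every $\theta_i^{-1}\,\partial\theta_i/\partial\lambda_j$ belongs to $K_{i-1}$.

Steps of type (a) provide logarithms and arbitrary quadratures. Steps of type (b) provide exponentials, radicals and arbitrary powers. Complex constants are allowed, so the trigonometric functions and their inverses are included. Each $K_i$ is closed under differentiation, and closed form at a point implies closed form at all nearby points.

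**DEFINITION.** The *essential dimension* $e(\phi)$ of a function $\phi$, at a point where it is analytic, is the dimension of the affine hull of the values of $\nabla\phi$ on a small ball about that point.

Thus $e(\phi)$ is the least $e$ for which $\phi$ is locally a linear function plus a function of $e$ linear forms. By analyticity, it is unchanged when the point is moved slightly.

The following lemma relates $h$ to the data of problem A.

**Lemma A.** *If $h$ is analytic at $\lambda>0$, then*

(I) *$g(x^n)\to\nabla h(\lambda)$ whenever $x^n\in C$ and $\langle\lambda,g(x^n)\rangle\to h(\lambda)$,*

(II) *the Hessian $S=\nabla^2h(\lambda)$ has rank at most $r$.*

*Proof.* For any vector $v$ and small $\tau>0$,

$$\tau\langle v,g(x^n)\rangle\ge h(\lambda+\tau v)-\langle\lambda,g(x^n)\rangle .$$

Letting $n\to\infty$ and then $\tau\to0$ gives $\liminf\langle v,g(x^n)\rangle\ge\langle v,\nabla h(\lambda)\rangle$. Applying this to $v$ and $-v$ proves (I).

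If (II) fails, there are vectors $v^0,\dots,v^{r+1}$ whose images $Sv^a$ are affinely independent. Applying (I) at $\lambda+\varepsilon v^a$, for small $\varepsilon>0$, gives points $x^a\in C$ with

$$g(x^a)=\nabla h(\lambda)+\varepsilon Sv^a+O(\varepsilon^2).$$

Homogeneity gives $\langle\lambda,\nabla h(\lambda)\rangle=h(\lambda)$ and $S\lambda=0$. Hence $\langle\lambda,g(x^a)\rangle=h(\lambda)+O(\varepsilon^2)$.

By Radon's theorem, some $x\in C$ is a convex combination of the $r+2$ points $x^a$ in two ways that use disjoint sets of indices. Let $u$ and $u'$ be the corresponding combinations of the $g(x^a)$. Disjoint faces of a simplex are a positive distance apart, so $|u-u'|\ge c\varepsilon$ with $c>0$ independent of $\varepsilon$. Convexity gives $g_i(x)\le\min\{u_i,u_i'\}$. Consequently,

$$\langle\lambda,g(x)\rangle\le\tfrac12\langle\lambda,u+u'\rangle-\tfrac12\sum_i\lambda_i|u_i-u_i'|<h(\lambda)$$

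for small $\varepsilon$, a contradiction. q.e.d.

In particular, when the Lagrangian infima are attained, $e(h)$ is the largest number of the $g_i$ that are linearly independent, modulo constants, on the minimizers for nearby multipliers.

## 4. The reformulation by critical points.

A *system* is a finite-dimensional complex vector space $V$ of holomorphic functions, on a connected open set $D\subseteq\mathbb C^r$, that contains the affine functions. It is *definite* if $0\in D$, if it is spanned by functions with real Taylor coefficients at $0$, and if one such function has a positive definite Hessian at $0$.

Let $M_k(V)$ be the set of tuples $(f,x^1,\dots,x^k)$ in which $f\in V$ and the $x^a\in D$ are distinct nondegenerate critical points of $f$. By the implicit function theorem, $M_k(V)$ is a complex manifold, possibly empty, on which $f$ serves as a local coordinate.

The manifold $M_1(V)$ is connected. Indeed, the equation $\nabla f(x)=0$ can be solved for the linear part of $f$, so its solutions form the product of $D$ with a vector space. To obtain $M_1(V)$, one removes the zeros of the Hessian determinant.

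The symmetric group $S_k$ acts on $M_k(V)$ by permuting the points. For a connected component $B$, let $G(B)$ be the subgroup that maps $B$ to itself.

**DEFINITION.** The system $V$ is *solvable* if all the groups $G(B)$, for all $k$, are solvable. It is *simple* if $M_2(V)$ is empty.

The next lemma uses two facts about fields of characteristic zero with commuting derivations [12, Chapter II]:

(A) two differential extensions of a differential field can be embedded over it in a common differential extension,

(B) a differential field and the constants of any differential extension of it are linearly disjoint over its own constants.

**Lemma B.** *Let $\lambda\mapsto f_\lambda$ be a linear map from $\mathbb C^n$ into a system $V$ that is onto modulo constants. Let $\xi(\lambda)$ be a holomorphic germ of nondegenerate critical points of $f_\lambda$. If the components of $\xi$ have closed form, then $V$ is solvable. If they are rational, then $V$ is simple.*

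*Proof.* We may use $\lambda$ in place of $f$ in the definition of $M_k$. This changes $M_k$ only by vector space factors, and does not change the groups.

If $\xi$ is rational, the identity $x=\xi(\lambda)$ extends over the connected manifold $M_1$. A nonempty $M_2$ would then give $x^1=x^2$ over an open set of $\lambda$, which is impossible.

Now let $\xi$ have closed form. Let $K$ be the differential field generated over $\mathbb C(\lambda)$ by the components of $x$, regarded as functions on $M_1$. Taking germs embeds $K$ in the last field of a tower.

Fix a component $B$ of $M_k$. Let $L$ be the differential field generated over $\mathbb C(\lambda)$ by the components of $x^1,\dots,x^k$ on $B$. Its constants are $\mathbb C$. The group $G=G(B)$ acts faithfully on $L$ and commutes with the derivations. Its fixed field $F$ is therefore a differential field containing $\mathbb C(\lambda)$, and $\operatorname{Gal}(L/F)=G$.

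The $k$ projections $B\to M_1$ give $k$ embeddings of $K$ whose images generate $L$. Applying fact (A) once for each, we obtain a differential extension $\Omega$ of $L$ that contains $k$ copies of the tower, the $a$-th of which contains the components of $x^a$. List the generators of these copies consecutively as $\theta_1,\dots,\theta_q$. Let $Z$ be the constants of $\Omega$, and put

$$F_i=FZ(\theta_1,\dots,\theta_i),\qquad G_i=\operatorname{Gal}(LF_i/F_i).$$

Fact (B) gives $G_0=G$. Since $L\subseteq F_q$, the group $G_q$ is trivial.

If $\theta_i$ is transcendental over $F_{i-1}$, then $G_i=G_{i-1}$. Otherwise, let $X^d+c_1X^{d-1}+\dots+c_d$ be its minimal polynomial. Differentiate the equation satisfied by $\theta_i$, and use minimality. In case (a) this shows that $d\theta_i+c_1$ is constant, so $F_i=F_{i-1}$. In case (b) it shows that $\theta_i^d/c_d$ is constant, so $F_i/F_{i-1}$ is cyclic. In all cases $G_i$ is normal in $G_{i-1}$ with cyclic quotient. Hence $G$ is solvable. q.e.d.

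The following lemma produces a system from a concave function alone. This is why no smoothness is required of problem A.

**Lemma C.** *Let $\phi$ be concave, positively homogeneous of degree one, and analytic near $\lambda^\circ\in E_n$, with Hessian of constant rank $r\ge1$. Then there is a definite system $V$ in $r$ variables with $\dim V=e(\phi)+1$. It is solvable if $\phi$ has closed form at $\lambda^\circ$, and simple if $\phi$ is rational.*

*Proof.* Let $\xi$ consist of $r$ components of $\nabla\phi-\nabla\phi(\lambda^\circ)$ with independent differentials. The constant rank theorem gives $\nabla\phi=\gamma\circ\xi$, where $\gamma$ is real analytic near $0\in E_r$. Extend $\gamma$ to a small polydisc, and let $V$ be spanned by $1$ and the components of $\gamma$. Then $V$ contains the affine functions and has dimension $e(\phi)+1$.

Put $f_\lambda=\langle\lambda,\gamma\rangle$, and let primes denote Jacobian matrices. Homogeneity gives $\lambda^T\gamma'\xi'=0$. Since $\xi'$ is onto, $\nabla f_\lambda(\xi(\lambda))=0$. Differentiating this identity gives $\gamma'^T+Q\xi'=0$, where $Q=\nabla^2f_\lambda(\xi(\lambda))$. Therefore

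$$\nabla^2\phi=\gamma'\xi'=-\xi'^TQ\,\xi' .$$

The left side is negative semidefinite of rank $r$, so $Q$ is positive definite. Thus $V$ is definite, and Lemma B gives the remaining assertions. q.e.d.

## 5. The resulting polynomial system.

We now simplify $V$ without changing its dimension. The following lemma permits this to be done by taking limits.

**Lemma D.** *Let $V$ be a system on $\mathbb C^r$. Let $V^\varepsilon$ be systems whose domains contain any given compact set for small $\varepsilon>0$. Suppose that there are linear maps $\iota_\varepsilon:V\to V^\varepsilon$ with $\iota_\varepsilon f\to f$ uniformly on compact sets as $\varepsilon\to0$. If all $V^\varepsilon$ are solvable (simple), then so is $V$.*

*Proof.* Take a point $b$ in a component $B$ of $M_k(V)$, and join it to each $\sigma b$, $\sigma\in G(B)$, by a path in $B$. These paths form a compact set. For small $\varepsilon$, the implicit function theorem assigns to each tuple $(f,x^1,\dots,x^k)$ on them a unique nearby tuple of nondegenerate critical points of $\iota_\varepsilon f$. The assignment is continuous and respects permutations. Hence $M_k(V^\varepsilon)$ has a component $B^\varepsilon$ with $G(B)\subseteq G(B^\varepsilon)$. Both assertions follow. q.e.d.

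Given an orthogonal decomposition $E_r=T_1\oplus\dots\oplus T_s$ into nonzero *blocks*, write $x_i$ for the component of $x$ in $T_i$. A polynomial is *multihomogeneous* if it is homogeneous in each $x_i$.

**DEFINITION.** A system of polynomials on $\mathbb C^r$ is *split* if, for some such decomposition,

(a) it is closed under differentiation,

(b) it is spanned by real multihomogeneous polynomials,

(c) for each $i$, its quadratic forms in $x_i$ alone are exactly the multiples of $|x_i|^2$.

**Lemma E.** *For each definite solvable (simple) system, there is a split solvable (simple) system with the same dimension and the same number of variables.*

*Proof.* We work with real members throughout.

First, we pass to the fundamental forms. For real $x$, let $V^{(j)}(x)$ consist of the members of $V$ that vanish to order at least $j$ at $x$. For large $j$ this space is zero at the origin, and hence near it. Choose $x^\circ$ near the origin at which all the numbers $\dim V^{(j)}(x)$ are locally constant. Let $W$ be spanned by the lowest-degree Taylor terms at $x^\circ$ of the members of $V$.

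Then $\dim W=\dim V$. Moreover, $W$ contains the affine functions and a positive definite quadratic form. Take a basis of $V$ adapted to the spaces $V^{(j)}(x^\circ)$, and rescale each member of order $j$ to $\varepsilon^{-j}f(x^\circ+\varepsilon z)$. The rescaled functions converge to a basis of $W$. Affine changes of variables preserve solvability and simplicity, so Lemma D applies.

To check (a), let $P$ be the lowest term, of degree $j\ge1$, of some $f\in V$. Extend $f$ to a smooth family $f_x\in V^{(j)}(x)$. Differentiating $f_x(x+z)=O(|z|^j)$ with respect to $x$, in a direction $v$, gives

$$\dot f(x^\circ+z)=-\partial_vP(z)+O(|z|^j),\qquad \dot f\in V .$$

Hence $\partial_vP\in W$.

Next, we refine the blocks, starting with the single block $E_r$. Suppose that $W$ satisfies (a) and (b) for a direct sum decomposition, and contains a positive definite form $q_i(x_i)$ for each $i$. Suppose also that it contains a quadratic form $q(x_i)$ not proportional to $q_i$. Then

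$$A=q-\Big(\min_{x_i\ne0}q/q_i\Big)q_i$$

is nonzero, singular and positive semidefinite. Split $T_i$ into the kernel of $A$ and a complement, and write $x_i=(x',x'')$ accordingly.

Replace $W$ by the span of the lowest-degree parts in $x''$ of its members. As before, this space has the same dimension and is a limit, now under the substitutions $x''\mapsto\varepsilon x''$. Lemma D applies, and property (a) passes to the limit. The new space satisfies (b) for the finer decomposition. It contains the positive definite forms $q_i(x',0)$ and $A(x'')$, as well as the other $q_l$.

After at most $r-1$ refinements, no such form $q$ remains. A real linear change of variables then makes the blocks orthogonal and each $q_i$ equal to $|x_i|^2$. q.e.d.

## 6. The fundamental inequality.

Two lemmas will show that a split solvable system has few members of degree greater than two. The first allows restriction to certain subspaces.

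For a system $V$ of polynomials and a subspace $U\subseteq E_r$, let $V_U$ consist of the restrictions to $U$ of those $f\in V$ whose gradient maps $U$ into $U$. Complexification of $U$ is understood.

**Lemma F.** *If $V$ contains $|x|^2$ and is solvable (simple), then so is $V_U$.*

*Proof.* Choose a linear right inverse $f\mapsto\tilde f$ of the restriction map that sends the restriction of $|x|^2$ to $|x|^2$. Every critical point of $f$ is a critical point of $\tilde f$. The function $\det\nabla^2\tilde f(x)$ on the connected manifold $M_1(V_U)$ is nonzero at $(|x|^2,0)$, so its zero set has no interior.

Let $B$ be a component of $M_k(V_U)$. Since its projections to $M_1(V_U)$ are open, the tuples with some $x^a$ degenerate for $\tilde f$ form a proper analytic subset of $B$. The complement is nonempty, connected and invariant under $G(B)$. It maps equivariantly into a component $\tilde B$ of $M_k(V)$. Thus $G(B)\subseteq G(\tilde B)$, and both assertions follow. q.e.d.

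The second lemma uses the following fact [1, p. 111]:

(C) as a general line moves around loops, its intersections with an irreducible complex plane curve of degree $d$ undergo all $d!$ permutations.

Let $f(t,y)$ be a polynomial in a scalar $t$ and a (possibly empty) vector $y$. The conditions $\nabla_yf=0$ and $\Delta\triangleq\det\nabla^2_{yy}f\ne0$ define a smooth curve, possibly empty, with local coordinate $t$. A *slope curve* of $f$ is the closure of the image of one of its irreducible components under $(t,y)\mapsto(t,u)$, where $u=\partial f/\partial t$.

**Lemma G.** *If a solvable system of polynomials contains $t^2$ and $f$, then each slope curve of $f$ has degree at most four.*

*Proof.* Let the degree be $d$. Outside a finite set, the slope curve is smooth and the map onto it is a finite covering. A general line $u=a+bt$ meets it transversally in $d$ points outside that set. Their preimages are critical points of $f-at-bt^2/2$, with Hessian determinant $(du/dt-b)\Delta\ne0$.

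Loops of general lines permute these preimages through a subgroup of some $G(B)$. By fact (C), that subgroup maps onto $S_d$. Hence $S_d$ is solvable, and $d\le4$. q.e.d.

Lemma G therefore excludes each polynomial in the following table. The variables $t,y,w$ are scalars, and $\kappa\ne0$.

| Row | $f$ | $\Delta$ | Slope curve | Degree |
|---|---|---|---|---|
| 1 | $t^6$ | $1$ | $u=6t^5$ | 5 |
| 2 | $t^3y-\frac12y^2$ | $-1$ | $u=3t^5$ | 5 |
| 3 | $\frac12(1+t^2)y^2-y$ | $1+t^2$ | $(1+t^2)^2u=t$ | 5 |
| 4 | $tyw+\frac12(y^2+w^2)-y$ | $1-t^2$ | $(1-t^2)^2u=-t$ | 5 |
| 5 | $t^4+\frac12tw^2-w$ | $t$ | $2t^2u=8t^5+1$ | 5 |
| 6 | $t^4+\frac13y^3-ty$ | $2y$ | $(u-4t^3)^2=t$ | 6 |
| 7 | $\frac13y^3-ty+\frac12tw^2-w$ | $2ty$ | $(2t^2u-1)^2=4t^5$ | 6 |
| 8 | $\frac13y^3+y-yw+\frac12tw^2$ | $2ty-1$ | $(2t^2u+1)^2=2u$ | 6 |
| 9 | $\frac12t^4+\kappa t^2y^2+\frac12y^4-2y$ | $2\kappa t^2+6y^2$ | $(u-2t^3)(u-2t^3+2\kappa^2t^3)^2=8\kappa^3t^3$ | 9, or 5 if $\kappa^2=1$ |

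Each equation follows by eliminating $y$ and $w$ from the stationarity conditions, and in no row does $\Delta$ vanish identically on their solutions.

The equations are also irreducible. As polynomials in $u$, they have coprime coefficients. In rows 1–5 they are linear. In rows 6–8 they are quadratic, with discriminants equal, up to square factors, to the nonsquares $t$, $t$ and $1-4t^2$. In row 9 the stationarity condition $y^3+\kappa t^2y=1$ is irreducible, because $(1-y^3)/(\kappa y)$ is not a square in $\mathbb C(y)$. Since $y=2\kappa t/(u-2t^3+2\kappa^2t^3)$, the function $u$ also has degree three over $\mathbb C(t)$.

We shall also use an elementary observation. If $f$ and the polynomial vector $c$ do not involve the vector $z$, then

$$f+\langle c,z\rangle-\tfrac12|z|^2\quad\text{and}\quad f+\tfrac12\langle c,c\rangle\quad\text{have the same slope curves.}\tag{1}$$

Indeed, stationarity gives $z=c$, and this elimination changes $\Delta$ at most in sign.

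For the rest of this section, let $V$ be a split solvable system. When $\dim T_i=1$, write $t_i$ for a unit coordinate on $T_i$; any condition involving $t_i$ includes the requirement $\dim T_i=1$. Define

$$L_i\triangleq\{a\in T_i^\perp : |x_i|^2\langle a,x\rangle\in V\},\qquad R_i\triangleq\{a\in E_r : t_i\langle a,x\rangle\in V\},$$

$$P\triangleq\{i : t_i^4\in V\},\qquad P'\triangleq\{i : t_i^3\in V,\ \text{and}\ t_i|x_k|^2\in V\ \text{for some}\ k\ne i\}.$$

For each $i\in P'$, fix one such index $k=k(i)$. By property (b), each $L_i$ and $R_i$ is the sum of its intersections with the blocks. Call distinct indices $i,j\in P\cup P'$ *coupled* if $R_i$ and $R_j$ are not orthogonal.

**Lemma H.** *For a split solvable system $V$,*

(I) *the homogeneous members of degree at least three are spanned by the $|x_i|^2\langle a,x\rangle$, $a\in L_i$, and those powers $t_i^3,t_i^4,t_i^5$ that belong to $V$,*

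(II) *the spaces $L_i$ are mutually orthogonal,*

(III) *$P$ and $P'$ are disjoint,*

(IV) *if $i$ and $j$ are coupled, then $i\in P'$ and $j=k(i)$.*

*Proof.* Each application of the table will be to a system $V_U$, where $U$ is a sum of subspaces $U_l\subseteq T_l$. Blocks not mentioned contribute $U_l=0$, and $t,y,w$ are unit coordinates on lines in distinct blocks. The gradient of any product of factors $|x_l|^2$ and $\langle a,x_l\rangle$, $a\in U_l$, maps $U$ into $U$. Thus such a product restricts to a member of $V_U$ whenever it belongs to $V$. In particular, $t^2\in V_U$.

*Conclusion* (I). Let $f\in V$ be nonzero, real and multihomogeneous. It has nonzero derivatives of every smaller multidegree, and these belong to $V$.

Suppose that $f$ involves three blocks. Then $V$ contains a nonzero real trilinear form on them. Maximize this form over triples of unit vectors, and let $U$ be spanned by a maximizing triple. The Lagrange conditions show that its gradient maps $U$ into $U$. Hence $tyw\in V_U$, contrary to row 4. So $f$ involves at most two blocks.

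Expand $f$ in monomials in the variables outside $T_i$. Its coefficients are multiples of derivatives of $f$, so they belong to $V$. If $f$ has degree two in $x_i$, property (c) therefore makes it divisible by $|x_i|^2$.

If that degree is at least three, then $V$ contains a nonzero real cubic in $x_i$. Its gradient is $|x_i|^2a$ for some nonzero $a\in T_i$. Its Hessian $2ax_i^T$ must be symmetric for all $x_i$, so $\dim T_i=1$.

Finally, row 1 excludes $t_i^6$. For $j\ne i$, row 2 excludes $t_i^3\langle a,x_j\rangle$, with $y$ taken along $a\ne0$. Row 3 excludes $|x_i|^2|x_j|^2$. Only the polynomials listed in (I) remain.

*Conclusion* (II). If $L_i$ and $L_j$ are not orthogonal, there is a third block $T_l$ containing unit vectors $a\in L_i$ and $b\in L_j$ with $\kappa=\langle a,b\rangle\ne0$. Take $t$ along a line in $T_i$, $y$ along a line in $T_j$, and $z=x_l$. Then $V_U$ contains

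$$\langle t^2a+y^2b,z\rangle-\tfrac12|z|^2-2y .$$

By (1), this is excluded by row 9.

*Conclusion* (III). An index $i\in P\cap P'$ is excluded by row 5, with $t=t_i$ and $w$ along a line in $T_{k(i)}$.

*Conclusion* (IV). Put $t=t_i$ and $y=t_j$, and note that $y^3\in V$. The spaces $R_i$ and $R_j$ contain nonorthogonal vectors in some block $T_l$. If $l$ is $i$ or $j$, then $ty\in V$. Otherwise, choose $a\in R_i\cap T_l$ and $b\in R_j\cap T_l$ with $\langle a,b\rangle=-1$. With $z=x_l$, the system contains

$$\langle ta+yb,z\rangle-\tfrac12\big(|z|^2+|a|^2t^2+|b|^2y^2\big).$$

By (1), this can take the place of $-ty$ in any polynomial that does not otherwise involve $T_l$.

Row 6 now excludes $i\in P$, so $i\in P'$. Suppose that $k(i)\ne j$. If also $k(i)\ne l$, row 7 gives a contradiction, with $w$ along any line in $T_{k(i)}$. If $k(i)=l$, take $w$ along $b$. Then $V_U$ contains $yw$ and $tw^2$, and row 8 gives a contradiction. q.e.d.

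It remains only to count dimensions.

**PROPOSITION I.** *Let $V$ be a definite system in $r$ variables.*

(I) *If $V$ is solvable, then $\dim V-1\le N(r)$.*

(II) *If $V$ is simple, then $\dim V-1\le r(r+3)/2$.*

*Proof.* By Lemma E we may assume that $V$ is split. Let $n_d$ be the dimension of its homogeneous part of degree $d$, so that $n_0=1$ and $n_1=r$.

Suppose that $V$ is solvable. If $t_i^3\in V$ and $i\notin P'$, then the line $T_i$ is orthogonal to every $L_k$. These lines and the spaces $L_k$ are thus mutually orthogonal, and their dimensions total at most $r$. Lemma H(I) gives

$$n_3\le r+|P'|,\qquad n_4+n_5\le2|P|,\qquad n_d=0\ \text{ for } d\ge6 .$$

By Lemma H(III) and (IV), the coupled pairs are disjoint and lie in $P'$. Delete one index of each such pair from $P\cup P'$, leaving a set $J$ with $p$ elements. Then $2p\ge2|P|+|P'|$, and so

$$n_3+n_4+n_5\le r+2p.\tag{2}$$

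If $p=0$, it follows that $\dim V-1\le2r+r(r+1)/2<N(r)$.

If $p\ge1$, note that the spaces $R_i$, $i\in J$, are mutually orthogonal. The quadratic forms in $V$ are spanned by the $t_i\langle a,x\rangle$ with $i\in J$ and $a\in R_i$, together with forms in the remaining $r-p$ coordinates. Hence

$$n_2\le r+\tfrac12(r-p)(r-p+1).\tag{3}$$

Inequalities (2) and (3) give

$$\dim V-1\le3r+2p+\tfrac12(r-p)(r-p+1).$$

The right side is convex in $p$. It equals $(r+1)(r+4)/2$ at $p=1$ and $5r$ at $p=r$. This proves (I).

Now suppose that $V$ is simple. If it contains a nonzero real cubic form, let $U$ be the line through a maximizer of that form on the unit sphere. Then $V_U$ contains $t^3-3t$, which has two nondegenerate critical points. This contradicts Lemma F. Since $V$ is closed under differentiation, all its members have degree at most two. This proves (II). q.e.d.

## 7. The main consequences.

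The first consequence concerns concave functions in general.

**PROPOSITION II.** *If*

(i) *$\phi$ is concave near $\lambda^\circ\in E_n$ and has closed form at $\lambda^\circ$,*

(ii) *its Hessian has rank at most $r$ throughout a neighborhood of $\lambda^\circ$,*

*then*

(I) *$e(\phi)\le N(r)$,*

(II) *$e(\phi)\le r(r+3)/2$ when $\phi$ is rational.*

*Proof.* The function $\tilde\phi(\lambda_0,\lambda)=\lambda_0\phi(\lambda/\lambda_0)$ is concave and positively homogeneous near $(1,\lambda^\circ)$. Substituting $\lambda/\lambda_0$ in a tower for $\phi$ shows that it has closed form. It is rational if $\phi$ is.

Its Hessian annihilates $(\lambda_0,\lambda)$ and has $\lambda_0^{-1}\nabla^2\phi$ as its block in $\lambda$, so the two Hessians have equal rank. Its gradient projects onto that of $\phi$, so $e(\phi)\le e(\tilde\phi)$.

Move to a nearby point where the rank has a locally constant value $\rho\le r$. If $\rho=0$, then $e(\tilde\phi)=0$. Otherwise, apply Lemma C and Proposition I, noting that both bounds increase with the number of variables. q.e.d.

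The question posed in section 1 can now be answered.

**COROLLARY 1.** *Suppose that $H_o$ has closed form at a positive multiplier vector. Then $e(h)\le N(r)$ at the corresponding point. In particular, the vectors $(g_0(x),\dots,g_m(x))$, taken over all Lagrangian minimizers $x$ for nearby multipliers, lie in an affine set of dimension at most $N(r)$. If $H_o$ is rational there, $N(r)$ can be replaced by $r(r+3)/2$.*

*Proof.* The function $h$ is the homogenization $\tilde H_o$ used in the preceding proof. By Lemma A(II), Proposition II applies to it. By Lemma A(I), the vectors in question are values of $\nabla h$. q.e.d.

For analytic programs the criterion can be read directly from the primal data.

**COROLLARY 2.** *If*

(i) *the $g_i$ are analytic on a connected open set $O\subseteq C$, and more than $N(r)$ of them are linearly independent on $O$ modulo constants,*

(ii) *the Lagrangian for a positive multiplier vector has a minimizer in $O$, at which its Hessian is nonsingular and the gradients $\nabla g_i$ span $E_r$,*

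*then $H_o$ does not have closed form at that multiplier vector.*

*Proof.* The minimizer extends to an analytic critical point $x(\lambda)$, which is a minimizer by convexity. Its Jacobian is $-Q^{-1}g'^T$, where $Q$ is the Lagrangian Hessian, and this is onto. Thus $x(\lambda)$ covers an open subset of $O$. Since $\nabla h(\lambda)=g(x(\lambda))$, hypothesis (i) and analyticity give $e(h)>N(r)$. Now apply Corollary 1. q.e.d.

The next proposition shows that neither bound can be lowered.

**PROPOSITION III.** *For each $r\ge1$, there is a strictly feasible problem A, with polynomial functions on the closed unit ball of $E_r$, such that*

(I) *$e(h)=m+1=N(r)$ at every positive multiplier vector,*

(II) *$H_o$ is expressible by radicals, and has closed form at every positive multiplier vector outside a proper algebraic set.*

*There is also such a problem with quadratic functions, rational $H_o$, and $e(h)=m+1=r(r+3)/2$.*

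*Proof.* Consider the spans of the following lists of monomials. In the second list, $x=(t,y)$ with $y\in E_{r-1}$.

(a) The first five powers of each coordinate. There are $5r$ of these.

(b) The monomials $t,\dots,t^5$, together with all $y_j$, $ty_j$, $t^2y_j$ and $y_jy_l$. There are $5+3(r-1)+r(r-1)/2=(r+1)(r+4)/2$ of these.

(c) All monomials of degree one or two. There are $r(r+3)/2$ of these.

In each case, extend $|x|^2$ to a real basis $|x|^2,b_1,\dots,b_m$ of the span, and put

$$g_0=|x|^2,\qquad g_i=|x|^2+\varepsilon b_i-\tfrac12 .$$

The origin is strictly feasible. For small $\varepsilon>0$, every convex combination of $g_0,\dots,g_m$ has a positive definite Hessian on the ball, and is larger on the sphere than at the origin. Each Lagrangian with $\lambda>0$ therefore has a nondegenerate interior minimizer. The gradients $\nabla g_i$ span $E_r$, because each list contains the coordinates. The proof of Corollary 2 now gives $e(h)=m+1$.

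In case (a), each coordinate of the minimizer solves a nontrivial equation of degree at most four over $\mathbb C(\lambda)$.

In case (b), the Lagrangian has the form $q(t)+\langle c(t),y\rangle+\frac12\langle y,Ay\rangle$, where $\deg q\le5$, $\deg c\le2$ and $A$ is positive definite. Hence $y=-A^{-1}c(t)$, and $t$ is a nondegenerate critical point of

$$q(t)-\tfrac12\langle c(t),A^{-1}c(t)\rangle .$$

Again the equation has degree at most four. In both cases, then, the minimizer and $H_o$ are expressible by radicals. The longer of the two lists gives the first assertion.

In case (c), the minimizer solves linear equations, so $H_o$ is rational. q.e.d.

Two features of Proposition II are indispensable. The first is concavity. The polynomial $\sum_{j=1}^n\mu_j\tau^j$, in the variables $\tau,\mu_1,\dots,\mu_n$, has Hessian rank at most two and essential dimension $n+1$. It is the stationary value of the two-variable Lagrangian $\sum_j\mu_jx^j+y(\tau-x)$. Thus no bound exists for nonconvex Lagrangians if minimization is replaced by stationarity, as in Wolfe's formulation.

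The second is the exclusion of roots of arbitrary algebraic equations. Applied to the list $t,t^2,\dots,t^n$, the preceding construction gives a convex program in one variable with algebraic $H_o$ and $e(h)=n$.

## 8. Some implications.

In posynomial programming, $g_i(x)=\log p_i(e^{x_1},\dots,e^{x_r})$, and the geometric dual has an elementary formula for any number of constraints [4]. The $g_i$ are linearly independent modulo constants exactly when no nontrivial product of real powers of the posynomials $p_i$ is constant. If more than $N(r)$ posynomials are independent in this sense, the ordinary dual has closed form at no multiplier vector satisfying hypothesis (ii) of Corollary 2. There are no exceptional coefficients or exponents.

For $r\le4$ this threshold is exact within posynomial programming. Take, up to additive constants, the $5r$ functions

$$-x_j,\qquad \log(1+ke^{x_j}),\qquad j=1,\dots,r,\quad k=1,\dots,4 .$$

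Suppose that the multipliers are positive and that, for each $j$, the multiplier of $-x_j$ is smaller than the sum of the other four. Then the Lagrangian has a nondegenerate minimizer, at which each $e^{x_j}$ solves a quartic equation.

In location problems, let $g_i(x)=|x-a_i|-d_i$, where $r\ge2$ and the distinct sites $a_i$ do not lie in a hyperplane. These functions are independent modulo constants, because their singularities are distinct. Hypothesis (ii) of Corollary 2 holds whenever the minimizer is not a site. Consequently, no such arrangement of more than $N(r)$ sites, however symmetric, gives a closed-form ordinary dual at those multipliers.

The bound is a necessary condition only. A program with fewer constraints need not have a closed-form dual, and a special class such as the location problems may have a smaller threshold. For convex programming as a whole, however, the cost of Peterson's suboptimization is now exact: a closed form can survive it with $N(r)$ independent functions, but not with more.
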